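# Existence of Utility Multipliers in Portfolio Optimization with Stochastic Dominance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study portfolio problems with a second-order stochastic dominance constraint, for integrable asset returns and an integrable reference return. The objective is concave and Lipschitz, and the portfolios range over a polytope that may allow short positions. For markets with at least three nonredundant assets, we characterize the return distributions for which every feasible problem has a utility function as a Lagrange multiplier. If one asset is riskless, these are the distributions with finite support. For any number of assets, we characterize the distributions for which a multiplier exists whenever the reference return can be dominated with a positive margin. With a riskless asset and no arbitrage, these are the bounded distributions having an atom at every extreme point of the convex hull of their support. In both cases the multiplier can be chosen piecewise linear, with fewer break points than there are assets.

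KEYWORDS: Portfolio optimization, stochastic dominance, utility functions, constraint qualification, duality.

## 1 Introduction

The choice of a portfolio requires a model of aversion to risk. The mean–risk approach of Markowitz [16] uses a single measure of variability. Second-order stochastic dominance [11] compares two returns by all concave nondecreasing utility functions at once.

Dentcheva and Ruszczyński [4] proposed to optimize over the portfolios whose return dominates a reference return. Their main result, [4, Thm. 1], states that the Lagrange multiplier of this constraint is a utility function. It needs no constraint qualification, but both the asset returns and the reference return must have finitely many realizations.

For general distributions, the theory in [2, 3, 5] imposes dominance on a restricted range of targets or probability levels and assumes a Slater-type condition, called uniform dominance; see also [7]. That condition cannot hold on the whole real line, because both expected shortfalls vanish at $-\infty$. Its failure, and reformulations that restore it under further assumptions, are discussed in [19]. Reductions of the constraint to finitely many inequalities or test points are developed in [6, 9, 14].

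In this paper we determine for which distributions the multiplier rule holds for the unrestricted constraint. All returns are integrable, the objective is concave and Lipschitz, and the portfolios range over a polytope $X$.

* Theorem 1 gives a condition on the asset returns under which the rule holds for every reference return, with no constraint qualification. The multiplier has at most $\dim X$ break points, and its slope has a bound independent of the reference return. With at least three nonredundant assets, the condition is also necessary.
* Theorem 3 gives a necessary and sufficient condition, for any number of assets, for the rule to hold in all problems whose reference return can be dominated with a positive margin. It admits some distributions with continuous parts and some unbounded ones.

Necessity means that, when the condition fails, some polytope, linear objective and reference return admit no multiplier. The polytope may involve short positions.

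For finitely supported asset returns, the existence part of Theorem 1 follows quickly from the linear representation of dominance in [6, 9]. The main contributions are the necessity part and both directions of Theorem 3, which to our knowledge are new. Dual attainment for all objectives is known in semi-infinite programming as uniform LP duality [8, 10]. The criteria there concern one fixed system of inequalities. Ours concern the distribution of the asset returns and cover all reference returns simultaneously.

## 2 The portfolio problem

Let $R=(R_1,\dots,R_n)$ be an integrable vector of asset returns. Put
$$H=\Big\{x\in\mathbb R^n:\sum_j x_j=1\Big\},\qquad H_0=\Big\{e\in\mathbb R^n:\sum_j e_j=0\Big\}.$$
A portfolio $x\in H$ has the return $R(x)=\langle R,x\rangle$.

Every $r\in\mathbb R^n$ has a unique decomposition $r=w(r)\mathbf 1+d(r)$ with $w(r)\in\mathbb R$ and $d(r)\in H_0$. Writing $\Delta=d(R)$, we have
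$$R(x')-R(x)=\langle\Delta,x'-x\rangle,\qquad x,x'\in H. \tag{1}$$
Gradients of functions on $H$ are taken in $H_0$.

Let $S$ be the support of the distribution of $R$, and let $K$ be its closed convex hull. The set
$$S^*=\{r\in S:d(r)\ne0\}$$
consists of the scenarios in which the assets do not all have the same return.

The *rank* of the market is the dimension of the linear span of $d(S)$. It is at least two exactly when there are three nonredundant assets, that is, three assets none of which is a portfolio of the other two.

## 3 Stochastic dominance

For an integrable random variable $V$, let $F_2(V;\eta)=\mathbb E[(\eta-V)_+]$. The relation $V\succeq_{(2)}Y$ means that $F_2(V;\eta)\le F_2(Y;\eta)$ for all real $\eta$.

For $0<p\le1$ define the quantile $q_V(p)=\inf\{\eta:\mathbb P\{V\le\eta\}\ge p\}$, where $q_V(1)$ may be $+\infty$. The Lorenz function $F_{-2}(V;p)=\int_0^p q_V(t)\,dt$ is continuous on $[0,1]$. It has the standard representations (see [17, 7])
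$$F_{-2}(V;p)=\sup_{\eta\in\mathbb R}\big(p\eta-F_2(V;\eta)\big), \tag{2}$$
$$F_{-2}(V;p)=\min\{\mathbb E[\varphi V]:0\le\varphi\le1,\ \mathbb E[\varphi]=p\}. \tag{3}$$
For $p>0$, the supremum in (2) is attained at $q_V(p)$ whenever this quantile is finite.

We use the elementary utility functions $u_\eta(t)=\min(t,\eta)$, $\eta\in(-\infty,+\infty]$. For real $\eta$ we have $\mathbb E[u_\eta(V)]=\eta-F_2(V;\eta)$. Hence $V\succeq_{(2)}Y$ if and only if $\mathbb E[u_\eta(V)]\ge\mathbb E[u_\eta(Y)]$ for all $\eta\in(-\infty,+\infty]$.

The function $U_\eta(x)=\mathbb E[u_\eta(R(x))]$ is concave on $H$. Its derivative in a direction $e\in H_0$ is
$$U'_\eta(x;e)=\mathbb E\big[\langle\Delta,e\rangle 1_{\{R(x)<\eta\}}\big]+\mathbb E\big[\min(\langle\Delta,e\rangle,0)1_{\{R(x)=\eta\}}\big]. \tag{4}$$
We also use (4) to define $U'_{-\infty}(x;e)=0$.

The next construction gives a reference return that a given return dominates strictly, but by very little.

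**Proposition 1** *Let $V$ be integrable, let real numbers $\eta_k$ converge to $\eta_0\in[-\infty,+\infty]$, and let $\delta_k>0$. There is an integrable $Y$ such that $G(\eta)=\mathbb E[u_\eta(V)]-\mathbb E[u_\eta(Y)]$ has the following properties on $(-\infty,+\infty]$:*

*(a) $G\ge0$, and $G(\eta_k)<\delta_k$ for all $k\ge1$;*

*(b) $G(\eta)>0$ for all $\eta>\eta_0$, provided $\mathbb P\{V>\eta_0\}>0$;*

*(c) $G(\eta)>0$ for all $\eta<\eta_0$, provided $\mathbb P\{V<\eta_0\}>0$.*

**Proof.** Enumerate the rationals different from $\eta_0$ as $a_1,a_2,\dots$. We define random variables $Y_j$ and put $G_j(\eta)=\mathbb E[u_\eta(V)]-\mathbb E[u_\eta(Y_j)]$.

If $a_j>\eta_0$, let $Y_j=\min(V,a_j)$. Then $G_j\ge0$ and $G_j=0$ on $(-\infty,a_j]$. If $\mathbb P\{V>a_j\}>0$, then $G_j>0$ on $(a_j,+\infty]$.

If $a_j<\eta_0$, let $Y_j=\max(V,a_j)-\xi\,(a_j-V)_+$, where $\xi$ is exponential with mean one and independent of $V$. Conditionally on a value $V<a_j$, the variable $Y_j$ has mean $V$ and support $(-\infty,a_j]$. By Jensen's inequality, $G_j\ge0$ and $G_j=0$ on $[a_j,+\infty]$. If $\mathbb P\{V<a_j\}>0$, then $G_j>0$ on $(-\infty,a_j)$.

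Each $G_j$ vanishes near $\eta_0$, so $G_j(\eta_k)\neq0$ for only finitely many $k$. We can therefore choose $0<\varepsilon_j\le2^{-j}$ with
$$\varepsilon_j\mathbb E|Y_j|\le2^{-j},\qquad \varepsilon_jG_j(\eta_k)\le2^{-j-1}\delta_k\quad\text{for all }k.$$
Let the law of $Y$ be the mixture of the laws of the $Y_j$, with weights $\varepsilon_j$, and of the law of $V$, with the remaining weight. Then $G=\sum_j\varepsilon_jG_j$, which gives (a). Properties (b) and (c) follow by taking $a_j$ between $\eta_0$ and $\eta$, sufficiently close to $\eta_0$. □

## 4 The dominance-constrained portfolio problem

We consider the problem
$$\max f(x) \tag{5}$$
$$\text{subject to } R(x)\succeq_{(2)}Y, \tag{6}$$
$$x\in X. \tag{7}$$
Here $X\subset H$ is a convex polytope, $f$ is concave and Lipschitz on $X$ with constant $\ell$, and $Y$ is integrable. Only the distribution of $Y$ matters. We extend $f$ to $H$ by $\max_{y\in X}(f(y)-\ell|x-y|)$, which preserves concavity and the constant $\ell$. The feasible set is convex and compact. When it is nonempty, $v$ denotes the optimal value.

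Let $\mathcal U$ be the cone of all concave nondecreasing $u:\mathbb R\to\mathbb R$ such that $u(Y)$ and all $u(R(x))$, $x\in X$, are integrable. Let $\mathcal U_k\subset\mathcal U$ consist of the functions
$$u=\sum_{i=1}^k\lambda_iu_{q_Y(p_i)},\qquad \lambda_i\ge0,\quad 0<p_i\le1.$$
Such a function has at most $k$ break points, all at quantiles of $Y$, and its largest slope is $\sum_i\lambda_i$.

As in [4], the Lagrangian is
$$L(x,u)=f(x)+\mathbb E[u(R(x))]-\mathbb E[u(Y)]. \tag{8}$$
Denote the slack at the target $\eta$ by $s_\eta(x)=U_\eta(x)-\mathbb E[u_\eta(Y)]$.

For $u\in\mathcal U$, let $\mu$ be the measure on $(-\infty,+\infty]$ that equals $-u''$ on $\mathbb R$ and has the mass $\lim_{t\to\infty}u'_+(t)$ at $+\infty$. Then
$$u(t)-u(0)=\int(u_\eta(t)-u_\eta(0))\,\mu(d\eta).$$
The integrand has the sign of $t$, so the theorems of Tonelli and Fubini give the absolutely convergent representation
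$$L(x,u)=f(x)+\int s_\eta(x)\,\mu(d\eta),\qquad x\in X. \tag{9}$$

We call $\hat u\in\mathcal U$ a *multiplier* if, at an optimal solution $\hat x$,
$$L(\hat x,\hat u)=\max_{x\in X}L(x,\hat u), \tag{10}$$
$$\mathbb E[\hat u(R(\hat x))]=\mathbb E[\hat u(Y)]. \tag{11}$$
By (9), $L(x,u)\ge f(x)$ at feasible points. Therefore (10)–(11) imply that a feasible $\hat x$ is optimal. For an optimal $\hat x$ they are equivalent to
$$L(x,\hat u)\le v\quad\text{for all }x\in X. \tag{12}$$
In particular, the multipliers do not depend on the choice of $\hat x$. By (11), the measure of a multiplier is concentrated on $\{\eta:s_\eta(\hat x)=0\}$.

We next recall the linear representation of dominance from [6, 9]. The lift zonoid [13]
$$Z=\{(\mathbb E[\varphi],\mathbb E[\varphi R]):0\le\varphi\le1\}$$
is convex and compact, being a weak\* continuous linear image of an order interval in $L^\infty$. Each $(p,z)\in Z$ defines a *cut*
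$$c_{p,z}(x)=\langle z,x\rangle-F_{-2}(Y;p),\qquad x\in H,$$
with gradient $d(z)$. The cut of an event is the one obtained from its indicator function. Cuts with $p=0$ are identically zero.

**Proposition 2** *If $p>0$, then $s_{q_Y(p)}\le c_{p,z}$ on $H$. If $\eta$ is real and $s_\eta(x)<0$, then the cut of the event $\{R(x)<\eta\}$ is negative at $x$. Consequently, (6) holds if and only if all cuts are nonnegative at $x$.*

**Proof.** Let $(p,z)$ correspond to $\varphi$. For real $\eta$ we have $(\eta-R(x))_+\ge\varphi\,(\eta-R(x))$, and so
$$s_\eta(x)\le F_2(Y;\eta)-p\eta+\langle z,x\rangle,$$
with equality if $\varphi=1_{\{R(x)<\eta\}}$. By (2), the right side is at least $c_{p,z}(x)$, and it equals $c_{p,z}(x)$ when $\eta=q_Y(p)$. In the remaining case $q_Y(p)=+\infty$, we have $p=1$ and $c_{p,z}=s_{+\infty}$. □

**Proposition 3** *Let $c_1,\dots,c_N$ be cuts that are nonnegative at $\bar x\in X$. Suppose that $\lambda_i\ge0$ and $f+\sum_i\lambda_ic_i\le f(\bar x)$ on $X$. Then some $u\in\mathcal U_{\dim X}$, with slope at most $\sum_i\lambda_i$, satisfies $L(\cdot,u)\le f(\bar x)$ on $X$.*

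**Proof.** Discard the cuts with $\lambda_i=0$ and those that are identically zero. The remaining cuts vanish at $\bar x$. Their restrictions to $X$ thus lie in a linear space of dimension $\dim X$.

Minimize $\sum_i\lambda_i'$ over all $\lambda'\ge0$ with $\sum_i\lambda'_ic_i=\sum_i\lambda_ic_i$ on $X$. A basic optimal solution has at most $\dim X$ positive components. By Proposition 2, the function $u=\sum_i\lambda_i'u_{q_Y(p_i)}$ has the required properties, where $p_i$ is the probability level of $c_i$. □

Our necessity argument starts from a local property of the market that involves no reference return.

**(P)** *If $x\in H$, $e\in H_0$, $\eta_0\in[-\infty,+\infty]$ and $U'_{\eta_0}(x;e)\ge0$, then there are $\tau>0$ and a neighborhood $I$ of $\eta_0$ such that $U_\eta(x+\tau e)\ge U_\eta(x)$ for all real $\eta\in I$.*

By concavity, $\tau$ may always be decreased.

**Proposition 4** *If every feasible problem with a segment $X$ and a linear $f$ has a multiplier, then (P) holds.*

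**Proof.** Suppose that (P) fails at $x,e,\eta_0$. Then there are real $\eta_k\to\eta_0$ with
$$\delta_k=U_{\eta_k}(x)-U_{\eta_k}(x+e/k)>0.$$
Take $Y$ from Proposition 1 with $V=R(x)$. Let $X=[x,x+e]$ and $f=\langle e,\cdot\rangle$. The point $x$ is feasible, whereas $s_{\eta_k}(x+e/k)=G(\eta_k)-\delta_k<0$. By convexity, $x$ is the only feasible point.

We show that $s_\eta(x)=0$ implies $U'_\eta(x;e)\ge0$.

*Case 1:* $\eta=\eta_0$. This is the hypothesis in (P).

*Case 2:* $\eta<\eta_0$. Property (c) gives $\mathbb P\{V<\eta_0\}=0$, so $U'_\eta(x;e)=0$.

*Case 3:* $\eta>\eta_0$. Property (b) gives $\mathbb P\{V>\eta_0\}=0$, so $U'_\eta(x;e)=\mathbb E\langle\Delta,e\rangle\ge U'_{\eta_0}(x;e)\ge0$.

Let $u$ be a multiplier with measure $\mu$. For $\mu$-almost all $\eta$, the quotient $s_\eta(x+te)/t$ increases to $U'_\eta(x;e)\ge0$ as $t\downarrow0$. It is bounded below by the $\mu$-integrable function $s_\eta(x+e)$. By (9) and monotone convergence,
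$$\lim_{t\downarrow0}\frac{L(x+te,u)-L(x,u)}{t}\ge|e|^2>0.$$
This contradicts (10). □

## 5 Optimality and Duality

We introduce the following condition on the market.

**(F)** *Either $S^*$ is finite, or $S^*$ can be arranged in a sequence $(r_k)$ such that $w(r_k)\to+\infty$, $d(r_k)/w(r_k)\to0$, and $d(r_k)$ is a scalar multiple of $\mathbb E[\Delta]$ for all large $k$.*

The second alternative is impossible if one of the assets is bounded above. Scenarios in which all assets have the same return are not restricted.

**Theorem 1** *For an integrable $R$, consider the following statements.*

*(i) Condition (F) holds.*

*(ii) For every polytope $X\subset H$ there is a constant $\kappa$, depending only on $X$ and the law of $R$, such that every feasible problem (5)–(7) has a multiplier in $\mathcal U_{\dim X}$ with slope at most $\kappa\ell$.*

*(iii) Every feasible problem (5)–(7) with a segment $X$ and a linear $f$ has a multiplier in $\mathcal U$.*

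*Then (i) implies (ii), and (ii) implies (iii). If the market has rank at least two, the three statements are equivalent.*

**Proof.** Statement (ii) clearly implies (iii).

**(i) implies (ii).** Let
$$\Gamma=\big\{\mathbb E[\Delta1_{\{R(x)<\eta\}}]:x\in X,\ \eta\in\mathbb R\big\}.$$
If $S^*$ is finite, so is $\Gamma$, and we put $\Gamma_0=\Gamma$.

Otherwise $\mathbb E[\Delta]\ne0$, and we show that $\Gamma$ has a finite part $\Gamma_0$ outside the segment $J=\{t\,\mathbb E[\Delta]:\frac12\le t\le\frac32\}$. Put $\pi_k=\mathbb P\{R=r_k\}$. Choose $N$ such that $d(r_k)$ is a multiple of $\mathbb E[\Delta]$ for $k>N$ and
$$\sum_{k>N}\pi_k|d(r_k)|\le\tfrac12|\mathbb E[\Delta]|.$$
Choose $\bar\eta$ greater than $\langle r_k,x\rangle$ for all $k\le N$ and $x\in X$. Targets $\eta\ge\bar\eta$ give points of $J$. Targets $\eta<\bar\eta$ involve only a fixed finite set of scenarios from $S^*$, because $\min_{x\in X}\langle r_k,x\rangle\to+\infty$. Thus $\Gamma_0=\Gamma\setminus J$ is finite.

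Now fix $f$ and $Y$. For each nonzero $\gamma\in\Gamma_0$, select the smallest cut with gradient $\gamma$. If $S^*$ is infinite, also select the smallest function $c_{p,z}/t$ with $(p,z)\in Z$, $\frac12\le t\le\frac32$ and $d(z)=t\,\mathbb E[\Delta]$. The functions in each of these families differ by constants, and a smallest one exists by compactness of $Z$.

We obtain finitely many affine functions $h_i$. Each is a cut multiplied by a factor in $(0,2]$, and their gradients do not depend on $Y$. If $x\in X$ is infeasible, Proposition 2 gives a cut with gradient in $\Gamma$ that is negative at $x$. This gradient is nonzero, since the problem is feasible. Hence some $h_i(x)<0$, and the feasible set is $\{x\in X:h_i(x)\ge0\text{ for all }i\}$.

Write $X=\{x\in H:b_j(x)\ge0\}$ with finitely many affine $b_j$. At an optimal $\hat x$, the optimality conditions for linear constraints [18, Thms. 28.2, 28.3] give a supergradient $g$ of $f$ such that
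$$-g=\sum_i\lambda_i\nabla h_i+\sum_j\nu_j\nabla b_j,\qquad\lambda,\nu\ge0,$$
where only active constraints occur.

We now use the argument behind Hoffman's bound [12]. By Carathéodory's theorem, the gradients with positive coefficients may be taken linearly independent. They come from a finite list determined by $R$ and $X$. Therefore $\sum_i\lambda_i\le\kappa_0|g|\le\kappa_0\ell$ for a constant $\kappa_0$ depending only on this list. For $x\in X$,
$$f(x)+\sum_i\lambda_ih_i(x)\le f(\hat x)-\sum_j\nu_jb_j(x)\le v.$$
Proposition 3 yields (ii) with $\kappa=2\kappa_0$.

**(iii) implies (i), when the rank is at least two.** Property (P) holds by Proposition 4. We shall use the following observation for real $\eta$:
$$\begin{gathered}\text{if $U_\eta$ is constant on $[x,x']$, then there is no $r\in S$}\\ \text{with $\eta$ strictly between $\langle r,x\rangle$ and $\langle r,x'\rangle$.}\end{gathered} \tag{13}$$
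Indeed, the function
$$r\mapsto2u_\eta\big(\langle r,(x+x')/2\rangle\big)-u_\eta(\langle r,x\rangle)-u_\eta(\langle r,x'\rangle)$$
is continuous and nonnegative, and it has zero expectation. It must vanish on $S$, but it is positive at any $r$ of the kind described.

*Step 1.* Let $x\in H$ and $\eta_0\in[-\infty,+\infty]$ satisfy $\mathbb P\{R(x)=\eta_0,\ \Delta\ne0\}=0$. Put $\gamma=\mathbb E[\Delta1_{\{R(x)<\eta_0\}}]$. We claim that $\eta_0$ has a neighborhood $I$ such that
$$r\in S,\ \langle r,x\rangle\in I\quad\Longrightarrow\quad d(r)\in\mathbb R\gamma. \tag{14}$$

By (4), $U'_{\eta_0}(x;e)=\langle\gamma,e\rangle$. Apply (P) to $e$ and $-e$ for each vector $e$ in a basis of $H_0\cap\gamma^\perp$, and take common $\tau$ and $I$. By concavity, $U_\eta$ is constant on $[x-\tau e,x+\tau e]$ for all real $\eta\in I$. Taking $\eta=\langle r,x\rangle$ in (13) gives $\langle d(r),e\rangle=0$ for each of these vectors. This proves (14).

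*Step 2.* We show that every bounded subset of $S^*$ is finite. Otherwise there are $r_k\in S^*$ with $r_k\to r^*$ and $r_k\ne r^*$. Passing to a subsequence, we may assume that $d(r_k)/|d(r_k)|\to\bar d$. Then $d^*=d(r^*)$ is a nonnegative multiple of $\bar d$.

Call $x\in H$ *generic* if
$$\mathbb P\{R\ne r^*,\ \langle R-r^*,x\rangle=0\}=0\quad\text{and}\quad\langle r_k-r^*,x\rangle\ne0\ \text{ for all }k.$$
For $r\ne r^*$, the set $\{x\in H:\langle r-r^*,x\rangle=0\}$ has Lebesgue measure zero in $H$. By Fubini's theorem, almost every $x\in H$ is generic.

Since the rank is at least two, the span of $d(S)$ contains a nonzero vector $e\perp\bar d$. The variable $\langle\Delta,e\rangle$ is not almost surely zero. Changing the sign of $e$ if necessary, we may assume that $\mathbb P\{\langle\Delta,e\rangle<0\}>0$. By Fubini's theorem again, there is a line $x_t=x_0+te$ in $H$ on which almost every point is generic.

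Put $\gamma_t=\mathbb E[\Delta1_{\{\langle R-r^*,x_t\rangle<0\}}]$. Since $\langle r^*,e\rangle=0$, dominated convergence gives
$$\lim_{t\to+\infty}\langle\gamma_t,e\rangle=\mathbb E[\min(\langle\Delta,e\rangle,0)]<0.$$
We can thus fix a generic $x=x_t$ for which $\gamma=\gamma_t$ and $\bar d$ are linearly independent. Let $\eta_0=\langle r^*,x\rangle$ and $\pi^*=\mathbb P\{R=r^*\}$.

*Case 1:* $\pi^*d^*=0$. Step 1 applies and gives $d(r_k)\in\mathbb R\gamma$ for large $k$. Hence $\bar d\in\mathbb R\gamma$, a contradiction.

*Case 2:* $\pi^*d^*\ne0$. Along a subsequence, the numbers $\langle r_k,x\rangle-\eta_0$ have a constant sign $\sigma\in\{-1,1\}$. As $\gamma$ and $d^*$ are linearly independent, there is $e'\in H_0$ with
$$\langle d^*,e'\rangle=-\sigma,\qquad\langle\gamma,e'\rangle=-\pi^*\min(-\sigma,0).$$
By (4) and genericity, $U'_{\eta_0}(x;e')=0$. Property (P) and concavity imply that $U_{\eta_0}$ is constant on some segment $[x,x+\tau e']$ with $\tau>0$. However, $\langle r_k,x\rangle-\eta_0$ has the sign $\sigma$, while
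$$\langle r_k,x+\tau e'\rangle-\eta_0\to-\sigma\tau.$$
This contradicts (13).

*Step 3.* Suppose that $S^*$ is infinite. By Step 2, it is a sequence $(r_k)$ with $|r_k|\to\infty$. Apply Step 1 with $\eta_0=-\infty$, for which $\gamma=0$. It shows that $\langle r_k,x\rangle$ is bounded below for each $x\in H$.

Every limit point $\bar r$ of $r_k/|r_k|$ therefore satisfies $\langle\bar r,x\rangle\ge0$ on $H$. This forces $d(\bar r)=0$ and $w(\bar r)>0$. Consequently, $w(r_k)\to+\infty$ and $d(r_k)/w(r_k)\to0$.

In particular, $\langle r_k,x\rangle\to+\infty$. Step 1 with $\eta_0=+\infty$ now gives $d(r_k)\in\mathbb R\,\mathbb E[\Delta]$ for large $k$. Thus (F) holds. □

**Remark 1.** Suppose that $R$ and $Y$ have finitely many realizations. The multiplier in (ii) then has its break points at realizations of $Y$ and is constant beyond the largest one. Subtracting a constant gives the multiplier of [4, Thm. 1]. For finite $S$, the proof also covers unbounded polyhedra $X$ when an optimal solution exists.

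Continuity of $f$ on $X$, the assumption stated in [4], does not suffice by itself. Let $R=(0,1)$, $Y=1$, let $X$ be the simplex, and let $f(x)=\sqrt{x_1}$. Then $v=0$, but $L(x,u)>0$ for small $x_1>0$, whatever $u$ is. Every concave function that is finite on $\mathbb R^n$ satisfies our Lipschitz assumption.

**Remark 2.** In rank one, (P) itself is the exact condition. It is necessary by Proposition 4. To prove sufficiency, let the unit vector $\bar d$ span $d(S)$, and let $\hat x$ be optimal. Call $e\in\{\bar d,-\bar d\}$ *blocked* if $\hat x+te$ violates (6) for all $t>0$.

For a blocked $e$ there is $\eta\in(-\infty,+\infty]$ with $s_\eta(\hat x)=0$ and $U'_\eta(\hat x;e)<0$. Otherwise, by (P) or by continuity, every $\eta_0\in[-\infty,+\infty]$ would have a neighborhood on which $s_\eta(\hat x+te)\ge0$ for all small $t>0$. Compactness would then show that $e$ is not blocked. For this $\eta$, concavity gives
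$$s_\eta(x)\le U'_\eta(\hat x;e)\,\langle e,x-\hat x\rangle\quad\text{on }H.$$

By concavity of $f$, the point $\hat x$ maximizes $f$ on $X$ subject to $\langle e,x-\hat x\rangle\le0$ for the blocked $e$. If $\lambda_e$ are multipliers of these linear constraints, the sum of the corresponding functions $\lambda_eu_\eta/|U'_\eta(\hat x;e)|$ satisfies (12).

We turn to duality. The dual function is $D(u)=\sup_{x\in X}L(x,u)$. The absence of a gap follows from the usual discretization argument of semi-infinite programming [10], so the issue is attainment.

**Theorem 2** *For every feasible problem (5)–(7),*
$$v=\inf_{u\in\mathcal U}D(u)=\inf_{u\in\mathcal U_{\dim X}}D(u),$$
*and the minimizers of $D$ are exactly the multipliers. Under (F), both infima are attained. Moreover, under (F), the optimal values for two reference returns $Y$ and $Y'$ that both give feasible problems satisfy*
$$|v(Y)-v(Y')|\le\kappa\ell\sup_{\eta\in\mathbb R}|F_2(Y;\eta)-F_2(Y';\eta)|.$$

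**Proof.** By (9), $D(u)\ge v$. Let $b>v$. By Proposition 2, the compact set $\{x\in X:f(x)\ge b\}$ is covered by finitely many open sets $\{c_i<0\}$, where the $c_i$ are cuts. Replace (6) by the inequalities $c_i\ge0$. The resulting problem has an optimal solution $\bar x$ with $f(\bar x)<b$, and its linear constraints have multipliers. Proposition 3 gives $u\in\mathcal U_{\dim X}$ with $D(u)<b$.

The statements on minimizers follow from (12) and Theorem 1. Finally, let $\hat u$ be the multiplier of Theorem 1(ii) for $Y$. Weak duality for $Y'$ gives
$$v(Y')\le v(Y)+\mathbb E[\hat u(Y)]-\mathbb E[\hat u(Y')].$$
The coefficients of $\hat u$ sum to at most $\kappa\ell$, which yields one of the two required inequalities. The other follows by symmetry. □

Stability estimates for more general perturbations are obtained in [15] under a Slater condition.

## 6 Dominance with a margin

We say that problem (5)–(7) has a *margin* if
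$$R(\tilde x)\succeq_{(2)}Y+\varepsilon\quad\text{for some }\tilde x\in X\text{ and }\varepsilon>0. \tag{15}$$
Every feasible problem acquires a margin when $Y$ is lowered by any positive constant. Under (15), the existence of multipliers depends only on the lower tails of the portfolio returns.

Define the mean of the worst fraction $p$ of outcomes, and the worst outcome:
$$A_p(x)=\frac1pF_{-2}(R(x);p),\qquad m(x)=\lim_{p\downarrow0}A_p(x)=\inf_{r\in K}\langle r,x\rangle.$$
Both functions are concave, by (3).

Suppose for the moment that $m$ is finite on $H$, and hence continuous. For a polytope $X$, choose $M$ such that $m(x+e)\ge-M$ whenever $x\in X$, $e\in H_0$ and $|e|\le1$. Then $|d(r)|\le\langle r,x\rangle+M$ for $r\in K$ and $x\in X$. Since $w(r)=\langle r,x\rangle-\langle d(r),x\rangle$, we conclude that
$$\{r\in K:\langle r,x\rangle\le b\text{ for some }x\in X\}\ \text{ is bounded for every real }b. \tag{16}$$
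In particular, the set of worst scenarios
$$K(x)=\{r\in K:\langle r,x\rangle=m(x)\}$$
is nonempty, convex and compact.

Let $N(x)$ be the cone generated by $d(K(x))$. If $m(x')>m(x)$ for some $x'\in H$, then
$$\langle d(r),x'-x\rangle\ge m(x')-m(x)>0\quad\text{for }r\in K(x).$$
In that case $N(x)$ is closed and pointed, and each of its elements is a finite sum of vectors on its extreme rays [18, Thm. 18.5].

We can now state two conditions on the market.

**(T)** *For all $x,x'\in H$, $A_p(x)-A_p(x')\to0$ as $p\downarrow0$.*

**(W)** *The function $m$ is finite on $H$. Whenever $m(x)<\sup_Hm$ and $\rho$ is an extreme ray of $N(x)$,*
$$\mathbb P\{R(x)=m(x),\ \Delta\in\rho\}>0.$$

Condition (T) says that all portfolios behave alike in the far lower tail. Condition (W) says that the extreme directions of the worst scenarios occur with positive probability.

**Theorem 3** *For an integrable $R$ of any rank, the following statements are equivalent.*

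*(i) Condition (T) or condition (W) holds.*

*(ii) Every problem (5)–(7) with a margin has a multiplier in $\mathcal U_{\dim X}$.*

*(iii) Every problem (5)–(7) with a margin and a linear $f$ has a multiplier in $\mathcal U$.*

**Proof.** Statement (ii) clearly implies (iii).

**(i) implies (ii).** Let $\mathcal C_0$ be the set of normalized cuts $c_{p,z}/p$ that are negative somewhere on $X$. If it is empty, the zero function is a multiplier. Otherwise, let $\mathcal C$ be its closure in the space of affine functions on $H$. By (2), (3) and (15), every member of $\mathcal C$ is at least $\varepsilon$ at $\tilde x$. By Proposition 2, the feasible set is
$$\{x\in X:c(x)\ge0\text{ for all }c\in\mathcal C\}.$$
We show that $\mathcal C$ is compact and identify its members.

*Case 1:* (T) holds. If $c_{p,z}(x)<0$ at some $x\in X$, then
$$A_p(x)\le\langle z,x\rangle/p<F_{-2}(Y;p)/p\le A_p(\tilde x)-\varepsilon.$$
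By concavity, $A_p(x')<A_p(\tilde x)-\varepsilon$ at some vertex $x'$ of $X$. There are finitely many vertices, so (T) implies that $p$ is bounded away from zero. Thus $\mathcal C$ is compact and consists of normalized cuts.

*Case 2:* (W) holds. A member of $\mathcal C_0$ has the form $\langle r,\cdot\rangle-y$, with $r=z/p\in K$ and $y=F_{-2}(Y;p)/p$. At some $x\in X$,
$$\min_Xm\le\langle r,x\rangle<y\le\mathbb E[Y].$$
By (16), the pairs $(r,y)$ form a bounded set, so $\mathcal C$ is compact. A limit along which $p$ stays away from zero is a normalized cut. A limit along which $p\to0$ has the form
$$\langle r,\cdot\rangle-y_0,\qquad r\in K,\quad y_0=\operatorname{ess\,inf}Y>-\infty. \tag{17}$$

In both cases, $\psi=\min_{c\in\mathcal C}c$ is a finite concave function with $\psi(\tilde x)>0$. By Slater's theorem [18, Thm. 28.2], there is $\lambda\ge0$ with $f+\lambda\psi\le v$ on $X$. The minimax theorem [18, Cor. 37.3.2], applied on $X\times\operatorname{conv}\mathcal C$, then gives finitely many $c_i\in\mathcal C$ and $\lambda_i>0$ such that
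$$f+\sum_i\lambda_ic_i\le v\quad\text{on }X.$$
At an optimal $\hat x$, each of these $c_i$ vanishes. It remains to replace the functions of the form (17) by cuts.

Let $c_i$ be such a function. Dominance implies $m(\hat x)\ge y_0$ and $m(\tilde x)\ge y_0+\varepsilon$. Since $\langle r,\hat x\rangle=y_0$, we obtain
$$m(\hat x)=y_0<m(\tilde x),\qquad r\in K(\hat x),\qquad c_i(x)=\langle d(r),x-\hat x\rangle.$$
The vector $d(r)$ is a finite sum of vectors on extreme rays of $N(\hat x)$. For such a ray $\rho$, the event $B=\{R(\hat x)=y_0,\ \Delta\in\rho\}$ has positive probability by (W). The cut of $B$ has at $\hat x$ the value
$$\mathbb P(B)y_0-F_{-2}(Y;\mathbb P(B))\le0,$$
and feasibility forces this value to be zero. Its gradient $\mathbb E[\Delta1_B]$ is a nonzero vector of $\rho$, because $\Delta\in\rho\setminus\{0\}$ almost surely on $B$.

Thus $c_i$ is a nonnegative combination of finitely many cuts. Proposition 3 completes the proof of (ii).

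**(iii) implies (i).** We distinguish two cases.

*Case 1:* $m$ is finite on $H$. We prove (W). Let $m(\hat x)<m(\tilde x)$, put $y=m(\hat x)$, and let $\rho$ be an extreme ray of $N(\hat x)$. Choose $r\in K(\hat x)$ with $d(r)\in\rho$.

Take the constant reference return $Y=y$, the objective $f=-\langle r,\cdot\rangle$, and a polytope $X$ containing $\tilde x$ and a neighborhood of $\hat x$ in $H$. This problem has a margin. Every feasible $x$ satisfies $\langle r,x\rangle\ge m(x)\ge y$, so $\hat x$ is optimal.

Let $u$ be a multiplier, and let $\beta$ be its Lipschitz constant on $[\min_Xm,+\infty)$. On this half-line, $u(t)-u(y)\ge\beta\min(t-y,0)$. Hence
$$f(x)+\beta(U_y(x)-y)\le L(x,u)\le v\quad\text{on }X,$$
with equality at $\hat x$. Put $B=\{R(\hat x)=y\}$. Differentiating by (4), we obtain for all $e\in H_0$
$$\langle d(r),e\rangle\ge\beta\,\mathbb E[\min(\langle\Delta,e\rangle,0)1_B]=\min_{0\le\theta\le\beta1_B}\langle\mathbb E[\theta\Delta],e\rangle.$$
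The vectors $\mathbb E[\theta\Delta]$ on the right form a convex compact set. By separation, $d(r)=\mathbb E[\theta\Delta]$ for one such $\theta$.

The last step is a familiar argument on barycenters; compare [1]. We have $\theta\Delta\in N(\hat x)$ almost surely. For any event $E$, the vectors $\mathbb E[\theta\Delta1_E]$ and $\mathbb E[\theta\Delta1_{E^c}]$ belong to $N(\hat x)$, and their sum lies on the extreme ray $\rho$. Both therefore lie on $\rho$.

Write $\rho$ as a finite intersection of closed half-spaces, and take for $E$ the event that $\theta\Delta$ lies outside one of them. We conclude that $\theta\Delta\in\rho$ almost surely. As $d(r)\ne0$, the event $\{\theta>0\}$ has positive probability. On this event, $R(\hat x)=y$ and $\Delta\in\rho$ almost surely. This proves (W).

*Case 2:* some portfolio return is unbounded below. We suppose that (T) fails and construct a problem without a multiplier.

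First we find $\hat x,\tilde x\in H$, $\varepsilon>0$ and real $\eta_k\to-\infty$ such that $V=R(\hat x)$ and $\tilde V=R(\tilde x)-\varepsilon$ satisfy
$$F_2(\tilde V;\eta_k)<F_2(V;\eta_k)\quad\text{for all }k. \tag{18}$$
If some portfolio return is bounded below, take it as $R(\tilde x)$, take $R(\hat x)$ unbounded below, and let $\varepsilon=1$. Then (18) holds for all sufficiently low targets.

Otherwise, the failure of (T) gives $\hat x,\tilde x,\varepsilon$ and $p_k\downarrow0$ with $A_{p_k}(\tilde x)-\varepsilon>A_{p_k}(\hat x)$. The quantiles $\eta_k=q_{\tilde V}(p_k)$ tend to $-\infty$, and (2) gives
$$F_2(\tilde V;\eta_k)=p_k\eta_k-F_{-2}(\tilde V;p_k)<p_k\eta_k-F_{-2}(V;p_k)\le F_2(V;\eta_k).$$

Put $e=\hat x-\tilde x$. By (18), $U_{\eta_k}(\tilde x)>U_{\eta_k}(\hat x)$. Concavity implies that
$$\delta_k=U_{\eta_k}(\hat x)-U_{\eta_k}(\hat x+e/k)>0.$$
Let $Y'$ be given by Proposition 1 for $V$ and $\eta_0=-\infty$. Define the distribution of $Y$ by
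$$F_2(Y;\cdot)=\max\big(F_2(Y';\cdot),F_2(\tilde V;\cdot)\big).$$
This is legitimate: the maximum is convex, it tends to zero at $-\infty$, and its difference from $\eta$ has a finite limit at $+\infty$. Its right derivative is therefore a distribution function with a finite mean.

Take $X=[\tilde x,\hat x+e]$ and $f=\langle e,\cdot\rangle$. Since $\tilde V\succeq_{(2)}Y$, the problem has a margin. By Proposition 1(b),
$$s_\eta(\hat x)\ge G(\eta)>0\quad\text{for all }\eta\in(-\infty,+\infty].$$
By (18), $F_2(Y;\eta_k)=F_2(Y';\eta_k)$, and hence $s_{\eta_k}(\hat x+e/k)=G(\eta_k)-\delta_k<0$. No point of $X$ beyond $\hat x$ is feasible, so $\hat x$ is optimal.

All slacks at $\hat x$ are positive, so any multiplier has the measure $\mu=0$. Then (10) says that $\hat x$ maximizes $f$ on $X$, which is false. □

The two characterizations are simplest in the presence of a riskless asset.

**Corollary 1** *Let $R$ be integrable, with $R_n$ equal to a constant $r_0$.*

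*(a) Suppose that the rank is at least two. Every feasible problem (5)–(7) has a multiplier if and only if $S$ is finite.*

*(b) Suppose that there is no arbitrage, that is, $R(x)\ge r_0$ a.s. implies $R(x)=r_0$ a.s. Every problem with a margin has a multiplier if and only if $S$ is bounded and $\mathbb P\{R=r\}>0$ for every extreme point $r$ of $K$.*

**Proof.** The set $S\setminus S^*$ has at most one point, and the second alternative in (F) is impossible. Theorem 1 gives (a).

In (b) we may assume that $R$ is not constant, since otherwise $\Delta=0$ and both statements are true. Let $x^0$ be the riskless portfolio. The map $d$ is injective on $K$, and
$$\langle r,x\rangle=r_0+\langle d(r),x-x^0\rangle\quad\text{for }r\in K.$$
Thus $m$ is finite on $H$ exactly when $S$ is bounded. Absence of arbitrage gives $\sup_Hm=r_0$, and $m(x)<r_0$ whenever $R(x)$ is not constant. In particular, (T) fails.

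Let $S$ be bounded and $m(x)<r_0$. Then $d(K(x))$ lies in a hyperplane of $H_0$ that does not contain the origin. The extreme rays of $N(x)$ therefore correspond bijectively to the extreme points $r$ of $K(x)$, and the event in (W) is almost surely $\{R=r\}$. These points are extreme in $K$.

Conversely, every extreme point of $K$ lies on its relative boundary. A supporting hyperplane places it in some $K(x)$ with $R(x)$ not constant. Theorem 3 now gives (b). □

## 7 Illustration

**The number of terms cannot be reduced.** Consider $k\ge1$ equally likely states. Asset $j\le k$ returns one in state $j$ and zero otherwise, and asset $k+1$ returns zero. Let $Y$ be uniform on $[\frac12,k+\frac12]$, and put
$$X=\{x\in H:|x_j-j|\le1,\ j\le k\},\qquad f(x)=-\frac1k\sum_{j=1}^k(k+1-j)x_j.$$
The portfolio with $\hat x_j=j$ for $j\le k$ is feasible by Jensen's inequality. The cut of the first $i$ states is $c_i(x)=\frac1k\sum_{j\le i}(x_j-j)$. Since $f+\sum_ic_i$ is constant, $\hat x$ is optimal.

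The slack $s_\eta(\hat x)$ is positive on each interval $(j-\frac12,j+\frac12)$, so every multiplier is affine there. By (10), its slope on that interval is $k+1-j$. A function in $\mathcal U_{k-1}$ cannot have $k$ different positive slopes. Thus the index $\dim X=k$ in Theorems 1 and 3 is best possible.

**The rank assumption in Theorem 1 is needed.** Let $R=(W,W+1)$, where $W$ is bounded, has infinite support, and has an atom at its minimum. Condition (F) fails. In a direction $e$ with $e_2\ge0$, the return does not decrease. If $e_2<0$, then $U'_{\eta_0}(x;e)\ge0$ only for $\eta_0<m(x)$, and then $U_\eta=\eta$ near $x$ for all real $\eta$ near $\eta_0$. Hence (P) holds, and Remark 2 gives a multiplier for every feasible problem.

**Returns with price limits.** Take a random vector with an everywhere positive density, and clip each coordinate to a bounded interval of positive length. The set $K$ is a box whose vertices are atoms. Every extreme ray of $N(x)$ contains the image of a vertex of $K(x)$, so (W) holds. Every problem with a margin therefore has a piecewise linear multiplier, although the distribution has a continuous part. For $n\ge3$, Theorem 1 shows that the margin cannot be dropped.

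**Assets that fall together.** Let $R=W\mathbf 1+\xi$, where $W$ is integrable and unbounded below. Suppose that $|\xi|\le\omega(W)$ for a bounded function $\omega$ with $\omega(t)\to0$ as $t\to-\infty$. For each $x$, the $p$-quantiles of $R(x)$ and $W$ differ by a quantity tending to zero as $p\downarrow0$. Hence (T) holds, and Theorem 3 gives a multiplier for every problem with a margin, with dominance imposed on the whole real line.

**Two classical models without the multiplier rule.** Let $n\ge2$. For nondegenerate normal returns, $m=-\infty$ and
$$A_p(x)=\mathbb E[R(x)]-k_p\sqrt{\operatorname{Var}[R(x)]},\qquad k_p\to\infty\ \text{ as }p\downarrow0.$$
The variance is not constant on $H$, so both (T) and (W) fail. For bounded returns with a density, $m$ is not constant and $\mathbb P\{R(x)=m(x)\}=0$, so both conditions fail again. In each model, some problem with a margin and a linear objective has no multiplier in $\mathcal U$, although by Theorem 2 it has no duality gap.
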